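# Matching Markets Need Interaction Even to Learn Their Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobzinski, Nisan, and Oren asked how much interaction a market needs in order to be efficient. In their matching markets, each of $n$ unit-demand bidders privately knows which of $n$ items she likes. In every round the bidders simultaneously broadcast $b$ bits each, and the items do not speak. Finding a good allocation is known to take many rounds. Assadi observed that no non-trivial lower bound was known for merely *estimating* the optimal welfare. To our knowledge this has remained true, even for one round.

We determine the round-approximation tradeoff of this problem. For every $r\ge1$ and every $b$ between $\log n+O(1)$ and $\mathrm{polylog}(n)$, the best ratio of a randomized $r$-round protocol is $n^{1/(2r)}$, up to polylogarithmic factors. In particular, with such messages, $\Omega(\log n/\log\log n)$ rounds are needed to distinguish a market in which everyone can be served from one in which only a $1/\mathrm{polylog}(n)$ fraction can.

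## 1 Introduction

A matching market is the simplest kind of combinatorial auction. Each bidder likes some of the items and wants one of them, so the optimal welfare is the size of a maximum matching. Preferences are private. The bidders reveal them over several rounds by writing short simultaneous messages on a blackboard, and a referee then announces the outcome.

This model is due to Dobzinski, Nisan, and Oren [9]. They showed that $r$ rounds of $O(\log n)$-bit messages find an $O(n^{1/(r+1)})$-approximate allocation, and that this is essentially optimal for $r=1$. Alon, Nisan, Raz, and Weinstein [1] proved a lower bound of $\Omega(n^{1/5^{r+1}})$ on the ratio. Braverman and Oshman [7] then showed that finding a constant-factor allocation takes $\Omega(\log n/\log\log n)$ rounds.

These lower bounds are about *locating* good trades, and they do not say whether it is hard to learn that good trades *exist*. The two tasks can be very different. For additive bidders with 0/1 values, the optimal welfare is the number of items that somebody likes, which a distinct-elements sketch [11] estimates in one round.

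For subadditive bidders and $m$ items, Assadi [2] proved that even the value is hard to learn: with polynomial communication, $r$ rounds cannot beat a ratio of about $m^{1/(2r+1)}$. His proof hides one bit among exponentially many in each valuation. A unit-demand valuation has only $n$ bits, no more than the bidders jointly write in one round. He noted that no non-trivial lower bound was known for estimation in matching markets [2, Section 1.1].

### 1.1 Our Results and Techniques

We answer this question and find the exact exponent for every number of rounds.

> **Main Result.** Consider $n$ unit-demand bidders with 0/1 values over $n$ items, where only the bidders speak. For every $r\ge1$:
>
> 1. A randomized $r$-round protocol in which each bidder writes $b$ bits per round can estimate the optimal welfare only to within a factor
> $$\Omega\left(\frac{n^{1/(2r)}}{b^{3/2}\log^4 n}\right).$$
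> 2. A factor of $O(n^{1/(2r)})$ is achievable in $r$ rounds with public randomness and $b=\log n+O(1)$.

An $\alpha$-approximate estimate therefore needs $\Omega(\log n/\log(\alpha b\log n))$ rounds. With polylogarithmic messages, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for a polylogarithmic approximation. A protocol that outputs a valid matching also outputs its size, so Part 1 applies to allocation too. If the output may contain non-edges, as in [1], one more round lets the bidders confirm their items.

The obstacle to a lower bound is that every bidder leaks a little, and the referee can add up $n$ leaks. Suppose we delete the hidden edges from a known hard instance for allocation. The welfare drops, but so does the number of liked items, and one round detects this. We instead make the influence of each bidder on the transcript much smaller than $1/n$. This takes three steps.

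First, each bidder receives many *decoys* from a small common pool, and a random number of *fresh* items. In a good market everyone has fresh items. In a bad market a few bidders have all of them. The two distributions agree on many moments, which makes a short message exponentially insensitive to the difference.

Second, we hide the pool behind $r-1$ further pools of increasingly popular decoys. The early rounds do reveal many of the hidden decoys, so we cannot discard these rounds by the round elimination of [1, 2]. We track the fraction of items that the protocol has exposed, and prove that it stays small except with exponentially small probability. This tail bound is the main technical step.

Third, we compare markets that differ in one bidder. The error is small enough that we can fix all her messages in advance and sum over their possible values.

### 1.2 Other Related Work

The use of a small set of popular items to hide a matching goes back to [9]. Our hierarchy of popularity levels, and the idea of studying one item at a time, are inspired by [7]. Moment matching is the standard source of lower bounds for support-size estimation [18, 20], and a graph version of it was applied to matching size in [14]. Our one-round lemma is a relative of the Fourier analysis of hidden matching problems [12]. The tail bound follows the pattern of Stein's method for concentration [8]. Our protocol combines the bidding rule of [9] with subsampling, which was used for matching-size estimation in [4].

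Braverman, Mao, and Weinberg [6] separate estimation from allocation for two bidders. Mehra, Mukhopadhyay, and Shah [17] show that finding a constant-factor matching takes $\Theta(\log n/\log\log n)$ rounds of $O(n)$ demand queries. For finding a matching, $\Omega(\log\log n)$ lower bounds are known on the rounds when items also speak [5], and on the passes over a dynamic stream [3].

## 2 Preliminaries

**Notation.** We write $\log$ for the base-2 logarithm, $\|X\|_k=(\mathbb E|X|^k)^{1/k}$, and $\mathbb E_y$ for the average over a uniform item $y\in[n]$. Let $\mathcal P_t$ be the law of a multiset of $\mathrm{Poi}(t)$ independent uniform items. Under $\mathcal P_t$, the multiplicities of the items are independent $\mathrm{Poi}(t/n)$ variables.

**Concentration.** For $N\sim\mathrm{Poi}(t)$ and $0<\delta\le1$,
$$\Pr(|N-t|>\delta t)\le 2e^{-\delta^2t/3}. \tag{1}$$

**Matching moments.** The following construction adapts Špalek's dual polynomial for OR [19].

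**Lemma 2.1.** *For integers $A\ge2$ and $d\ge1$, there are finitely supported distributions $\nu_0,\nu_1$ on $[0,1]$ with the same moments up to order $d$, such that*
$$\nu_0(z\neq0)\le 7/A\qquad\text{and}\qquad \nu_1\big(z\ge 1/(Ad^2)\big)=1.$$

*Proof.* Let $\Gamma=\{0,1\}\cup\{Aj^2:1\le j\le d\}$ and $\omega(x)=\prod_{x'\in\Gamma\setminus\{x\}}(x-x')^{-1}$. By Lagrange interpolation, $\sum_{x\in\Gamma}\omega(x)q(x)=0$ for every polynomial $q$ of degree at most $d$. We have $|\omega(0)|^{-1}=A^d\,d!^2$ and
$$|\omega(Aj^2)|^{-1}=(Aj^2-1)\,A^d\,\frac{(d-j)!\,(d+j)!}{2}\ \ge\ \frac{Aj^2}{4}\,|\omega(0)|^{-1}.$$
Split $\Gamma$ by the sign of $\omega$. The two parts have equal $|\omega|$-mass, and $0$ and $1$ lie in different parts. Normalize $|\omega|$ on each part, let $\nu_0$ be the distribution containing $0$, and divide all points by $Ad^2$. Then $\nu_0(z\ne0)\le\sum_j4/(Aj^2)<7/A$. ∎

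**Biases of coins.** We use the level-one inequality, which follows from Pinsker's inequality and subadditivity of entropy (see [13]).

**Fact 2.2.** *If $\chi_1,\dots,\chi_t$ are independent uniform signs and $E$ is an event of positive probability, then $\sum_j\mathbb E[\chi_j\mid E]^2\le2\ln(1/\Pr(E))$.*

### 2.1 Communication Model

Bidder $i\in[n]$ holds the set $D_i$ of items she likes. We write $\mathsf{sw}$ for the size of a maximum matching. In each of $r$ rounds, every bidder writes a $b$-bit string that depends on her set, the earlier rounds, and public and private coins. We call $b$ the *bandwidth*. A protocol is an *$\alpha$-approximation* if, on every input, the referee outputs a number in $[\mathsf{sw}/\alpha,\mathsf{sw}]$ with probability at least $2/3$.

In a deterministic protocol, a transcript occurs exactly when each bidder's input is consistent with her own messages in it. Independent inputs therefore remain independent given any prefix of the transcript. This is the *rectangle property*.

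**Definition 1.** A pair of distributions $(\mathcal D^0,\mathcal D^1)$ on markets with $n$ bidders and $n$ items is *$(r,b,\alpha)$-hard* if:

1. under $\mathcal D^1$, $\mathsf{sw}=n$ with probability at least $0.99$;
2. under $\mathcal D^0$, $\mathsf{sw}<n/\alpha$ with probability at least $0.99$;
3. for every deterministic $r$-round protocol of bandwidth $b$, the two transcript distributions have total variation distance at most $1/n$.

A hard pair rules out randomized $\alpha$-approximations. Such a protocol would output at least $n/\alpha$ with probability above $0.65$ under $\mathcal D^1$ and below $0.35$ under $\mathcal D^0$. Some fixing of its coins would then violate condition 3.

### 2.2 Parameters

In the lower bounds, $n$ is sufficiently large, $c_0>0$ is a sufficiently small absolute constant, and
$$1\le\alpha\le c_0\,\frac{n^{1/(2r)}}{b^{3/2}\log^4n}. \tag{2}$$
We set
$$L=\lceil\log n\rceil,\quad A=\lceil800\alpha\rceil,\quad k=rb+10L,\quad d=20kL,\quad K=8Ad^2L,$$
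$$\beta=10^7KArd,\qquad C=\frac{n}{Ar},\qquad p_t=\beta^{\,r-t}\,\frac KC\quad(1\le t\le r).$$
Up to factors polynomial in $b$ and $\log n$, one should think of $K$ as $\alpha$ and of $\beta$ as $\alpha^2$. Condition (2) forces $r\le L$, so $d\le220bL^2$ and $\beta=O(\alpha^2b^3L^8)$. For small enough $c_0$ we get
$$\beta^r\le n,\qquad p_1\le 1/d,\qquad br^2\le d. \tag{3}$$
Let $\nu_0,\nu_1$ be the distributions of Lemma 2.1 for these $A$ and $d$.

## 3 Warm Up: A Lower Bound for One Round

We begin with $r=1$. The lemma proved here will also handle the last round of a general protocol.

**Theorem 1.** *For sufficiently large $n$, if (2) holds with $r=1$, then there is a $(1,b,\alpha)$-hard pair.*

### 3.1 A Hard Pair of Distributions

Each bidder likes about $K/2$ items. A hidden fraction $z_i$ of them are fresh, and the rest come from the common pool. Her set looks uniformly random to her, whatever the value of $z_i$.

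> **Distribution $\mathcal D_1^\theta$, for $\theta\in\{0,1\}$.**
>
> 1. Create $\mathrm{Poi}(C)$ *decoys*. Each has an independent uniform *name* in $[n]$.
> 2. Each bidder $i$ independently draws $z_i\sim\nu_\theta$ and a multiset of *fresh* items from $\mathcal P_{z_iK/2}$.
> 3. Bidder $i$ *keeps* each decoy independently with probability $(1-z_i)p_1/2$.
> 4. Her input $D_i$ is the set of her fresh items and the names of her kept decoys.

**Lemma 3.1.** *The pair $(\mathcal D_1^0,\mathcal D_1^1)$ satisfies conditions 1 and 2 of Definition 1.*

*Proof.* Let $\theta=1$. Given the $z_i$, each item is fresh for each bidder independently, with probability at least $1-e^{-4L/n}\ge 2\ln n/n$. Such a random bipartite graph has a perfect matching with probability $1-o(1)$ [10].

Let $\theta=0$. The decoy names and the bidders with $z_i\ne0$ cover all edges. Hence $\mathbb E[\mathsf{sw}]\le n/A+7n/A\le n/(100\alpha)$, and Markov's inequality applies. ∎

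### 3.2 The Lower Bound

Given a multiset $J$ of items and $z\in[0,1]$, form a multiset $X$ as follows. Retain each element of $J$ independently with probability $(1-z)/2$, and add an independent sample of $\mathcal P_{zK/2}$. For a function $f$ on multisets, define
$$R_zf(J)=\mathbb E f(X),\qquad \Delta f=\mathop{\mathbb E}_{z\sim\nu_1}R_zf-\mathop{\mathbb E}_{z\sim\nu_0}R_zf.$$
Moment matching cancels the low-degree part of $f$, and discarding half of $J$ damps the rest.

**Lemma 3.2.** *If $f$ takes values in $[0,1]$, then $\mathbb E_{J\sim\mathcal P_K}[\Delta f(J)^2]\le2^{-d}$.*

*Proof.* If $J\sim\mathcal P_K$ then $X\sim\mathcal P_{K/2}$. So $R_z$ is a contraction from $L^2(\mathcal P_{K/2})$ to $L^2(\mathcal P_K)$.

The Charlier polynomials $Q_j^\kappa$, defined by
$$(1+s)^xe^{-\kappa s}=\sum_{j\ge0}Q_j^\kappa(x)\,\frac{(s\sqrt\kappa)^j}{\sqrt{j!}},$$
form an orthonormal basis of $L^2(\mathrm{Poi}(\kappa))$ (see [15]). Take $\kappa=K/(2n)$. An item of multiplicity $v$ in $J$ has multiplicity $x\sim\mathrm{Bin}(v,(1-z)/2)+\mathrm{Poi}(z\kappa)$ in $X$. With $s'=(1-z)s/2$,
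$$\mathbb E\big[(1+s)^xe^{-\kappa s}\big]=(1+s')^ve^{-2\kappa s'}.$$
Comparing coefficients gives $\mathbb E\,Q_j^\kappa(x)=\big((1-z)/\sqrt2\big)^jQ_j^{2\kappa}(v)$.

Now take products over the $n$ items. The operator $\Delta$ sends each basis function of total degree $j$ to the corresponding basis function of $L^2(\mathcal P_K)$, multiplied by
$$2^{-j/2}\Big(\mathbb E_{\nu_1}(1-z)^j-\mathbb E_{\nu_0}(1-z)^j\Big).$$
This factor is zero for $j\le d$, and has absolute value at most $2^{-d/2}$ otherwise. Parseval's identity finishes the proof. ∎

*Proof of Theorem 1.* Condition on the decoys, which makes the bidders independent. Generate the input of bidder $i$ by first selecting each decoy with probability $p_1$, and then applying the process above to the multiset $J_i$ of selected names. Unconditionally, $J_i\sim\mathcal P_K$.

Let $f_{i,a}(X)$ indicate that bidder $i$ sends $a$ when her set is the support of $X$. Total variation distance is subadditive over independent coordinates. So the distance between the transcript distributions is at most
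$$\sum_{i}\sum_{a\in\{0,1\}^b}\mathbb E|\Delta f_{i,a}(J_i)|\le n\,2^b\,2^{-d/2}\le 1/n.$$
Lemma 3.1 supplies the other two conditions. ∎

## 4 Main Result: A Lower Bound for Many Rounds

**Theorem 2.** *For sufficiently large $n$, and all $r,b\ge1$ and $\alpha$ satisfying (2), there is an $(r,b,\alpha)$-hard pair. Consequently, no randomized $r$-round protocol of bandwidth $b$ is an $\alpha$-approximation.*

By Theorem 1 we may assume $r\ge2$.

### 4.1 A Hard Pair of Distributions for $r$ Rounds

Two rounds defeat the pair of Section 3. The first identifies the pool, and in the second each bidder reports whether she likes anything outside it. We delay this attack by adding more popular pools.

> **Distribution $\mathcal D_r^\theta$, for $\theta\in\{0,1\}$.**
>
> 1. For each *level* $t\in[r]$ independently, create an ordered list of $N_t\sim\mathrm{Poi}(C)$ decoys with independent uniform names in $[n]$.
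> 2. Each bidder $i$ independently draws $z_i\sim\nu_\theta$ and a multiset of fresh items from $\mathcal P_{z_iK/2}$.
> 3. Let $q_{i,t}=p_t$ for $t<r$, and $q_{i,r}=(1-z_i)p_r$. Bidder $i$ keeps each level-$t$ decoy independently with probability $q_{i,t}/2$.
> 4. Her input $D_i$ is the set of her fresh items and the names of her kept decoys.

The expected number of decoys is still $rC=n/A$. The proof of Lemma 3.1 therefore gives the following.

**Observation 4.1.** *The pair $(\mathcal D_r^0,\mathcal D_r^1)$ satisfies conditions 1 and 2 of Definition 1.*

### 4.2 The Last Level Stays Hidden

Fix a deterministic protocol, a bidder $i^\star$, and a string $a\in\{0,1\}^{rb}$. Also fix $z_i$ and the fresh items of every other bidder. In the *frozen run*, the string $a$ is written in place of the messages of $i^\star$, and the others follow the protocol. If $a$ creates a history that the protocol never reaches, they follow an arbitrary fixed rule.

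Throughout this subsection, $i$ ranges over the other bidders, and $\Pi^s$ denotes their messages in the first $s$ rounds of the frozen run.

We split the keeping of decoys into two stages. A level-$t$ decoy first receives an *audience* $T$, which contains each $i$ independently with probability $q_{i,t}$. Each member of the audience then keeps the decoy according to a fair coin. From now on a decoy is a pair $x=(y,T)$ of a name and an audience, and $\rho_t$ is its law at level $t$. The *configuration* $\lambda$ consists of the $r$ lists of these pairs, and $\lambda_{<r}$ consists of the first $r-1$ lists. Given $\lambda$, the inputs of the bidders are independent.

Let $Y_1,\dots,Y_{2K}$ be the names of the first $2K$ decoys of level $r$, padded with a fixed item if there are fewer. We will show that, apart from a few of them, these names are independent of the first $r-1$ rounds.

**Lemma 4.2.** *The frozen run can be coupled with a uniform sequence $Y'\in[n]^{2K}$, independent of $(\lambda_{<r},\Pi^{r-1})$, such that $Y$ and $Y'$ differ in at most $k$ positions except with probability $n2^{-k}$.*

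Here is the idea. Suppose that a name first draws substantial attention from the protocol in round $s$. We can then insert a level-$s$ decoy with that name without making the earlier transcript much less likely. In the new configuration, the audience of this decoy spends a lot of communication on it. The bandwidth allows this for only a few decoys, so only a few names can be of this kind.

**Inserting a decoy.** Let $\lambda+x$ be the result of inserting $x$ at a specified position in list $t$. The Poisson formula gives
$$\Pr(\lambda+x)=\Pr(\lambda)\,\rho_t(x)\,\frac{C}{N_t+1}, \tag{4}$$
where $N_t$ refers to $\lambda$. Summing over positions gives the Mecke identity [15]. For every $\Phi\ge0$ that ignores the order of the lists,
$$\mathop{\mathbb E}_{\lambda}\mathop{\mathbb E}_{x\sim\rho_t}\Phi(\lambda+x,x)=\frac1C\,\mathop{\mathbb E}_\lambda\sum_{x\text{ in list }t}\Phi(\lambda,x). \tag{5}$$

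**Notation.** Let $X_i$ be the set of names of the decoys kept by $i$. For a transcript $\pi^s$, let $\mathcal R_i(\pi^s)$ be the family of sets $X_i$ consistent with her messages in it. Define
$$F_{i,s}=\Pr\big(X_i\in\mathcal R_i(\pi^s)\mid\lambda\big),\qquad G_{i,s}(y)=\Pr\big(X_i\cup\{y\}\in\mathcal R_i(\pi^s)\mid\lambda\big).$$
The probability of $\pi^s$ given $\lambda$ is $P_\lambda(\pi^s)=\prod_iF_{i,s}$. Whenever the denominator is positive, let
$$\varepsilon_{i,s}(y)=\frac{G_{i,s}(y)-F_{i,s}}{G_{i,s}(y)+F_{i,s}}\in[-1,1].$$
In particular $\varepsilon_{i,0}=0$. Inserting $x=(y,T)$ replaces $F_{i,s}$ by $(F_{i,s}+G_{i,s}(y))/2$ for each $i\in T$. So if $P_\lambda(\pi^s)>0$,
$$P_{\lambda+x}(\pi^s)=P_\lambda(\pi^s)\prod_{i\in T}\frac1{1-\varepsilon_{i,s}(y)}. \tag{6}$$
Write the coin of $i\in T$ for $x$ as $\chi_{i,x}=\pm1$, with $+1$ meaning that she keeps it. Then $\varepsilon_{i,s}(y)$, computed in $\lambda$, is the mean of $\chi_{i,x}$ given $\lambda+x$ and $\pi^s$.

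We measure the attention that bidder $i$ pays to $y$ in round $s$ by the drift
$$\sigma_{i,s}(y)=\varepsilon_{i,s-1}(y)-\mathbb E\big[\varepsilon_{i,s}(y)\mid\lambda,\pi^{s-1}\big].$$

**Claim 4.3.** *Suppose $P_\lambda(\pi^{s-1})>0$. Let $v$ be the mean of $\varepsilon_{i,s}(y)^2$ when the next message of $i$ is drawn given $\lambda+(y,T)$ and $\pi^{s-1}$, where $i\in T$. Then $0\le\sigma_{i,s}(y)\le\min(2,8v)$.*

*Proof.* Write $\varepsilon=\varepsilon_{i,s-1}(y)<1$ and $\varepsilon'=\varepsilon_{i,s}(y)$. Under $\lambda+(y,T)$, the variable $\varepsilon'$ has mean $\varepsilon$. Relative to this law, the next message under $\lambda$ has density $(1-\varepsilon')/(1-\varepsilon)$. Hence
$$\sigma_{i,s}(y)=\frac{v-\varepsilon^2}{1-\varepsilon}\ge0.$$
The bound of $2$ is immediate from the definition. If $\varepsilon\le1/2$, the display is at most $2v$. Otherwise $8v\ge8\varepsilon^2>2$. ∎

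For $0\le s\le r-1$, define the *exposure* of a name and our potential by
$$B_s(y)=\sum_{t=1}^sp_{t+1}\sum_i\sigma_{i,t}(y),\qquad g_s=\frac1\beta+\mathbb E_y\min(1,B_s(y)).$$
For $s\ge1$, both depend only on $\lambda$ and $\pi^{s-1}$. We first show that a name of small exposure can be inserted at level $s+1$.

Put $\psi_{i,s}(y)=1-\varepsilon_{i,s}(y)/2\in[1/2,3/2]$. Call a pair $(\lambda,\pi^s)$ of positive probability *typical* if
$$\sum_iq_{i,s+1}\ln\psi_{i,s}(y)\le B_s(y)+d\,p_{s+1}\qquad\text{for all }y.$$

**Claim 4.4.** *For $0\le s\le r-1$, the pair $(\lambda,\Pi^s)$ is typical except with probability $n^{-k}$. For a typical pair and a name $y$, let $w_i=\psi_{i,s}(y)^{-2}\in[4/9,4]$. Then*
$$P_{\lambda+(y,T)}(\pi^s)\ge P_\lambda(\pi^s)\prod_{i\in T}w_i\qquad\text{and}\qquad\mathbb E_T\prod_{i\in T}w_i\ge e^{-2B_s(y)-2dp_{s+1}},$$
*where the expectation is over a random audience of level $s+1$.*

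*Proof.* Fix $\lambda$ and $y$, and let $u_i=q_{i,s+1}/p_{s+1}\in[0,1]$. By the definition of the drift,
$$\mathbb E[\psi_{i,t}\mid\lambda,\pi^{t-1}]=\psi_{i,t-1}+\sigma_{i,t}/2\le\psi_{i,t-1}\,e^{\sigma_{i,t}}.$$
Given $\lambda$ and $\pi^{t-1}$, the messages of round $t$ are independent, and $\psi_{i,t}$ depends only on the message of $i$. By concavity of $x\mapsto x^{u_i}$, the process
$$M_t=\prod_i\psi_{i,t}^{\,u_i}\cdot\exp\Big(-\sum_i\sum_{t'\le t}\sigma_{i,t'}\Big)$$
is a supermartingale with $M_0=1$. Thus $\ln M_s\le d$ for all $y$, except with probability $ne^{-d}\le n^{-k}$. Multiplying by $p_{s+1}$, and using $p_{s+1}\le p_{t+1}$ for $t\le s$, gives typicality.

The first inequality follows from (6) and $(1-\varepsilon/2)^2\ge1-\varepsilon$. For the second, the weighted AM-GM inequality gives
$$\mathbb E_T\prod_{i\in T}w_i=\prod_i\big(1-q_{i,s+1}+q_{i,s+1}w_i\big)\ge\prod_iw_i^{\,q_{i,s+1}},$$
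and typicality bounds the last product as claimed. ∎

The next lemma is the heart of the proof. It bounds a high moment of the potential, and loses only an additive term in each round.

**Lemma 4.5.** $\|g_{r-1}\|_k\le1/(64K)$.

*Proof.* Fix $1\le s\le r-1$, and abbreviate $\pi^{s-1}$ to $\pi$.

*Step 1: the communication spent on existing decoys.* For a decoy $x=(y,T)$ of $\lambda$, let
$$V(\lambda,\pi,x)=\sum_{i\in T}\mathbb E\Big[\,\mathbb E[\chi_{i,x}\mid\lambda,\Pi^s]^2\ \Big|\ \lambda,\pi\Big].$$
Given $\lambda$ and $\Pi^s$, the coins of bidder $i$ are uniform conditioned on an event of probability $F_{i,s}$. Apply Fact 2.2 to each bidder. Since one round has entropy at most $nb$,
$$\sum_xV(\lambda,\pi,x)\le2\,\mathbb E\Big[\ln\frac1{P_\lambda(\Pi^s)}\,\Big|\,\lambda,\pi\Big]\le2S,\qquad S:=\ln\frac1{P_\lambda(\pi)}+nb. \tag{7}$$
There are at most $2^{nb(s-1)}$ transcripts $\pi$, so $\Pr(S>nbs+u)\le e^{-u}$ for all $u\ge0$. Consequently $\|S\|_k\le nbs+k\le2nbr$.

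*Step 2: inserting an unexposed name.* Fix a typical $(\lambda,\pi)$ and a name $y$ with $B_{s-1}(y)\le1$. Let $x=(y,T)$, where $T$ is a random audience of level $s$. We claim that
$$P_\lambda(\pi)\,g_s(\lambda,\pi)^{k-1}\,p_s\sum_i\sigma_{i,s}(y)\le2000\ \mathbb E_T\Big[P_{\lambda+x}(\pi)\,g_s(\lambda+x,\pi)^{k-1}\,V(\lambda+x,\pi,x)\Big]. \tag{8}$$

Take the weights $w_i$ from Claim 4.4 at time $s-1$. Since $dp_s\le1$, we have $\mathbb E_T\prod_{i\in T}w_i\ge e^{-4}$. Let $\widetilde{\mathbb E}$ denote expectation after reweighting the law of $T$ by $\prod_{i\in T}w_i$. Under this law the bidders still join $T$ independently. Bidder $i$ joins with probability
$$\tilde q_i=\frac{p_sw_i}{1-p_s+p_sw_i}\in\big[\tfrac49p_s,\ 4p_s\big].$$

The insertion barely decreases the potential. To see this, fix any name $y'$. Its exposure $B_s(y')$ is a sum of nonnegative contributions, one for each bidder, and those of bidders outside $T$ are unchanged. Each contribution is at most $2\sum_tp_{t+1}\le4p_1/\beta$.

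Condition on $i\in T$ and discard the contribution of $i$. Every other contribution is unchanged with probability at least $1-4p_1$. Since $\min(1,\eta B)\ge\eta\min(1,B)$ for $\eta\in[0,1]$,
$$\widetilde{\mathbb E}\big[g_s(\lambda+x,\pi)\mid i\in T\big]\ge\frac1\beta+(1-4p_1)\,\mathbb E_{y'}\min(1,B_s(y'))-\frac{4p_1}\beta=(1-4p_1)\,g_s(\lambda,\pi).$$
By Jensen's inequality and $4kp_1\le1/2$,
$$\widetilde{\mathbb E}\big[g_s(\lambda+x,\pi)^{k-1}\mid i\in T\big]\ge\tfrac12\,g_s(\lambda,\pi)^{k-1}.$$

Finally, Claim 4.3 gives $V(\lambda+x,\pi,x)\ge\frac18\sum_{i\in T}\sigma_{i,s}(y)$, where the drifts are computed in $\lambda$. Together with Claim 4.4, these bounds show that the expectation in (8) is at least
$$P_\lambda(\pi)\cdot e^{-4}\cdot\frac18\sum_i\sigma_{i,s}(y)\cdot\frac{4p_s}9\cdot\frac12\,g_s(\lambda,\pi)^{k-1}.$$
As $36e^4<2000$, this proves (8).

*Step 3: the moment recursion.* Let $\mathcal T$ be the event that $(\lambda,\Pi^{s-1})$ is typical, and put
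$$I=\mathbf 1_{\mathcal T}\cdot\mathbb E_y\Big[\mathbf 1_{B_{s-1}(y)\le1}\ p_{s+1}\sum_i\sigma_{i,s}(y)\Big].$$
By the definition of the potential,
$$g_s\le g_{s-1}+I+\mathbf 1_{\neg\mathcal T}. \tag{9}$$
Sum (8) over $\pi$ and average over $\lambda$ and $y$. Its right side is nonnegative, so there we may drop the restrictions on $(\lambda,\pi,y)$. Using $p_{s+1}=p_s/\beta$, then (5), then (7),
$$\mathbb E\big[g_s^{k-1}I\big]\le\frac{2000}{\beta C}\,\mathbb E\Big[g_s^{k-1}\sum_{x\text{ in list }s}V(\lambda,\Pi^{s-1},x)\Big]\le\frac{4000}{\beta C}\,\mathbb E\big[g_s^{k-1}S\big].$$
Multiply (9) by $g_s^{k-1}$ and take expectations. Apply Hölder's inequality to each term, and divide by $\|g_s\|_k^{k-1}$. This gives
$$\|g_s\|_k\le\|g_{s-1}\|_k+\frac{8000\,nbr}{\beta C}+\frac1n.$$
Since $g_0=1/\beta$ and $n/C=Ar$, summing over $s$ and using (3) yields
$$\|g_{r-1}\|_k\le\frac{10^4Abr^3}{\beta}\le\frac{10^4Ard}{\beta}=\frac1{1000K}.\qquad∎$$

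*Proof of Lemma 4.2.* Let $\mathcal G$ be the event that $(\lambda,\Pi^{r-1})$ is typical, $g_{r-1}\le1/(32K)$, and $|N_r-C|\le C/(32K)$. Each condition fails with probability at most $2^{-k}$. For the first this is Claim 4.4, and for the second it is Lemma 4.5 with Markov's inequality. For the third, use (1) and $C\ge\beta^2/(Ar)\ge10^{14}K^2d$. Note that $N_r\ge2K$ on $\mathcal G$.

For a random audience $T$ of level $r$, define
$$\Lambda(y)=\frac C{N_r+1}\cdot\frac{\mathbb E_T\,P_{\lambda+(y,T)}(\Pi^{r-1})}{P_\lambda(\Pi^{r-1})}.$$
On $\mathcal G$, the first factor is at least $1-1/(16K)$. Claim 4.4 bounds the second factor, and $dp_r\le1/\beta$. Hence, on $\mathcal G$,
$$\mathbb E_y\max(0,1-\Lambda(y))\le\frac1{16K}+2g_{r-1}\le\frac1{8K}. \tag{10}$$

Fix $t\le2K$, and let $\mathcal H_t=(\lambda_{<r},\Pi^{r-1},Y_1,\dots,Y_{t-1})$. Let $\tau_t$ be the total variation distance between the uniform distribution and the law of $Y_t$ given $\mathcal H_t$. Choose $W\subseteq[n]$, as a function of $\mathcal H_t$, with $\Pr(Y_t\in W\mid\mathcal H_t)=|W|/n-\tau_t$. For the event $E=\{\tau_t>1/(4K)\}$, we have
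$$\Pr(E,\ Y_t\in W)\le\mathbb E\Big[\mathbf 1_E\Big(\frac{|W|}n-\frac1{4K}\Big)\Big].$$

For a bound in the other direction, insert a decoy at position $t$ of list $r$ while keeping the transcript fixed. The map $(\lambda,x)\mapsto\lambda+x$ is injective and preserves $\mathcal H_t$. By (4) and (10),
$$\Pr(E,\ Y_t\in W)\ge\mathbb E\Big[\mathbf 1_{E\cap\mathcal G}\ \mathbb E_y\big[\mathbf 1_{y\in W}\Lambda(y)\big]\Big]\ge\mathbb E\Big[\mathbf 1_E\Big(\frac{|W|}n-\frac1{8K}\Big)\Big]-\Pr(\neg\mathcal G).$$
Comparing the two bounds gives $\Pr(E)\le8K\Pr(\neg\mathcal G)\le24K\,2^{-k}$.

Now draw $Y'_t$ given $(\mathcal H_t,Y_t)$, using fresh randomness and an optimal coupling with the uniform distribution. Given $\mathcal H_t$ and $Y'_1,\dots,Y'_{t-1}$, the variable $Y_t'$ is uniform, and it differs from $Y_t$ with probability $\tau_t$. So $Y'$ is uniform and independent of $(\lambda_{<r},\Pi^{r-1})$.

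The probability of $k$ or more mismatches at positions with $\tau_t\le1/(4K)$ is at most $\binom{2K}k(4K)^{-k}\le2^{-k}$. The total failure probability is therefore at most $(48K^2+1)2^{-k}\le n2^{-k}$. ∎

### 4.3 The Lower Bound for $r$ Rounds

*Proof of Theorem 2.* By Observation 4.1, it remains to prove condition 3. We pass from $\mathcal D_r^0$ to $\mathcal D_r^1$ in $n$ steps, each of which changes the law of one $z_{i^\star}$ from $\nu_0$ to $\nu_1$. We show that each step changes the transcript distribution by at most $n^{-2}$. By convexity, we may fix $z_i$ and the fresh items of all the other bidders.

Write a transcript as $(a,\pi^r)$, where $a$ consists of the messages of $i^\star$. Given $\lambda$, its probability is a product of two terms, by the rectangle property. The first is the probability of $\pi^r$ in the run frozen at $a$, which does not depend on $z_{i^\star}$. The second is the probability that $D_{i^\star}$ is consistent with sending $a$ in response to $\pi^{r-1}$.

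Let $f(X)$ be this second probability when her fresh items and kept level-$r$ names form the multiset $X$. Here the randomness is over the decoys she keeps at the other levels. Thus $f$ is determined by $(a,\lambda_{<r},\pi^{r-1})$.

Let $J$ be the multiset of names obtained by selecting each level-$r$ decoy independently with probability $p_r$. Changing the law of $z_{i^\star}$ changes the second term by $\mathbb E_J[\Delta f(J)\mid\lambda]$. Summing over transcripts, the distance in this step is at most
$$\sum_{a\in\{0,1\}^{rb}}\mathbb E\,|\Delta f(J)|, \tag{11}$$
where each expectation refers to the run frozen at $a$.

Fix $a$. The order of list $r$ does not affect the run. So we may take $J$ to be the first $\mathrm{Bin}(N_r,p_r)$ names of that list. Its size has law $\mathrm{Poi}(K)$, and we write $m_\ell=\Pr(|J|=\ell)$. A sample of $\mathcal P_K$ conditioned on size $\ell$ consists of $\ell$ independent uniform items. Hence Lemma 3.2 gives, for every fixed $f$,
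$$\mathop{\mathbb E}_{v\in[n]^\ell}\Delta f(v)^2\le2^{-d}/m_\ell.$$

Let $Y'$ be the sequence from Lemma 4.2, which is independent of $f$. Let $\mathcal C$ be the event that it differs from $Y$ in at most $k$ positions. For $\ell\le2K$, a Hamming ball of radius $k$ in $[n]^\ell$ has at most $n^{2k}$ points. Summing $\Delta f^2$ over the ball around the uniform point $(Y'_1,\dots,Y'_\ell)$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal C}\,\Delta f(Y_1,\dots,Y_\ell)^2\big]\le n^{2k}\,2^{-d}/m_\ell.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal C}\,\mathbf 1_{|J|=\ell}\,|\Delta f(J)|\big]\le n^k2^{-d/2}\le2^{-k}.$$
Moreover $|\Delta f|\le1$, and $\Pr(|J|>2K)\le2^{-k}$ by (1). Therefore
$$\mathbb E|\Delta f(J)|\le(2K+1)2^{-k}+2^{-k}+n2^{-k}\le3n\,2^{-k}.$$
Since $k=rb+10L$, the sum (11) is at most $3n^{-9}\le n^{-2}$. ∎

## 5 A Matching Upper Bound

**Theorem 3.** *For every $r\ge1$, markets with $n$ unit-demand bidders with 0/1 values over $m$ items have a public-coin $r$-round $240\,n^{1/(2r)}$-approximation of bandwidth $\lceil\log(m+2)\rceil$.*

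The protocol runs the bidding process of [9] on a sample of the items. If many sampled items are sold, the welfare is large. If many bidders are still active at the end, it is also large.

> **Protocol.** Let $\gamma=n^{-1/(2r)}$.
>
> 1. Publicly sample a set $S$ containing each item independently with probability $\gamma$. These items are *live*.
> 2. In each round, every unmatched bidder who likes a live item names a uniformly random one. Each named item goes to the lowest-numbered bidder naming it, and is no longer live. Every other bidder reports only whether her set is empty.
> 3. Let $U$ be the number of items assigned, and let $V$ be the number of bidders who name an item in round $r$. Set $Z=U/\gamma+V$.
> 4. Output $0$ if all sets are empty, and $\max(1,\gamma Z/12)$ otherwise.

Write $\mu=\mathsf{sw}$, and assume $\mu\ge1$.

**Lemma 5.1.** $\mathbb E Z\le2\mu/\gamma$.

*Proof.* The assigned items form a matching, so $U\le\mu$. By König's theorem, there are a set $N_0$ of bidders and a set $M_0$ of items that cover all edges, with $|N_0|+|M_0|=\mu$. Fix $S$, and let $q=|S\cap M_0|$. Let $V'$ count the bidders outside $N_0$ who bid in round $r$. We claim that $\mathbb E[V'\mid S]\le qn^{1/r}$. This is clear if $q=0$ or $r=1$, so assume otherwise.

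Let $e_{i,t}$ be the number of live items that $i$ likes at the start of round $t$. Condition on the history before round $t$. For a live item $j\in M_0$, let $x_j$ be the expected number of bids it receives from outside $N_0$. It stays live with probability at most $e^{-x_j}$. Hence
$$\mathbb E\sum_{i\notin N_0\text{ bidding in round }t}\frac{e_{i,t+1}}{e_{i,t}}\le\sum_jx_je^{-x_j}\le q.$$
A bidder counted by $V'$ bids in every round, with $e_{i,1}\le q$ and $e_{i,r}\ge1$. By the AM-GM inequality, her $r-1$ ratios sum to at least $(r-1)q^{-1/(r-1)}$. Summing the display over $t<r$ gives
$$\mathbb E[V'\mid S]\le\min\big(n,\ q^{r/(r-1)}\big)\le q\,n^{1/r}.$$
Thus $\mathbb EV\le|N_0|+\gamma n^{1/r}|M_0|\le\mu/\gamma$. ∎

The other direction is a sample compression argument in the sense of [16].

**Lemma 5.2.** $\Pr(Z<\mu/20)\le e^{-\gamma\mu/2}$.

*Proof.* Implement the bids by giving each bidder an independent random ordering of the items for each round. She names the first live item that she likes. Fix these orderings, a maximum matching with item set $O$, and the set $S\setminus O$.

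For $H\subseteq O$, consider the run in which $S\cap O=H$. Let $O_H$ consist of the items in $O\setminus H$ whose partners in the maximum matching win nothing in that run and do not bid in its last round.

Now let $H$ be the set of items of $O$ named in the actual run. Deleting items that are never named changes no bid, so the run associated with $H$ has the same bids as the actual run. No item of $O_H$ belongs to $S$, since it would stay live and its partner would bid in round $r$.

If $Z<\mu/20$, then $|H|\le U\le u:=\gamma\mu/20$ and $|O_H|\ge\mu-2U-V\ge0.85\mu$. For each fixed $H$ with these two properties, the event that $H\subseteq S$ and $O_H\cap S=\emptyset$ has probability at most $\gamma^{|H|}e^{-0.85\gamma\mu}$. A union bound gives
$$\Pr(Z<\mu/20)\le e^{-0.85\gamma\mu}\sum_{j\le u}\frac{(20u)^j}{j!}\le e^{-0.85\gamma\mu}(20e)^u\le e^{-\gamma\mu/2}.\qquad∎$$

*Proof of Theorem 3.* By Lemma 5.1 and Markov's inequality, the output exceeds $\mu$ with probability at most $1/6$. If $\gamma\mu<4$, the output is at least $1>\gamma\mu/4$. Otherwise, by Lemma 5.2, it is at least $\gamma\mu/240$ except with probability $e^{-2}<1/6$. ∎

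## 6 Conclusion

With polylogarithmic messages from the bidders, $r$ rounds reveal the value of a matching market to within $n^{1/(2r)}$ and no better, up to polylogarithmic factors. The $\Omega(\log n/\log\log n)$ rounds known to be needed for finding an efficient allocation are thus already needed to learn whether the market has large gains from trade.

Our lower bound uses two features of the model: the items are silent, and the bandwidth limit applies to every bidder individually. The proof does not cover markets in which items also speak, as in [5], or protocols that divide a total communication budget adaptively among the bidders. We leave both settings open, together with the optimal dependence on $b$ when $b$ is polynomial in $n$.

## References

[1] N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. FOCS 2015.

[2] S. Assadi. Combinatorial auctions do need modest interaction. EC 2017. arXiv:1705.01644.

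[3] S. Assadi, S. Behnezhad, C. Konrad, K. K. Naidu, and J. Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. arXiv:2407.21005, 2024.

[4] S. Assadi, S. Khanna, and Y. Li. On estimating maximum matching size in graph streams. SODA 2017.

[5] S. Assadi, G. Kol, and Z. Zhang. Rounds vs communication tradeoffs for maximal independent sets. FOCS 2022.

[6] M. Braverman, J. Mao, and S. M. Weinberg. On simultaneous two-player combinatorial auctions. SODA 2018.

[7] M. Braverman and R. Oshman. A rounds vs. communication tradeoff for multi-party set disjointness. FOCS 2017.

[8] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.

[9] S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. STOC 2014.

[10] P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

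[11] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *JCSS*, 1985.

[12] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[13] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[14] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA 2020.

[15] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[17] S. Mehra, S. Mukhopadhyay, and V. Shah. Bipartite matching with few rounds of demand queries. arXiv:2610.18777, 2026.

[18] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

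[19] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[20] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
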